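# A Short Proof of Linear Convergence for the Dual Consensus Proximal Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The dual consensus proximal algorithm (DCPA) of Alghunaim, Lyu, Yan, and Sayed solves multi-agent sharing problems without a central node. We give short proofs of its two linear convergence theorems. In the main case, where the coupling function is non-smooth, the extrapolated point of DCPA is a gradient step of twice the usual length, and the new iterate is the midpoint of that step. The theorem then follows from three cancelling or nonnegative quadratic expressions. The proof keeps the original Lyapunov function, allows larger step-sizes, and gives a rate that is at least as good. For a smooth coupling function, we shorten the original argument and restore a factor that is missing from the published statement, which is false without it.**

***Index Terms*—Sharing problem, decentralized optimization, primal-dual method, extrapolation, linear convergence.**

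## I. Introduction

Suppose that $K\ge2$ agents, each communicating only with its neighbors in a graph, must solve the *sharing problem*

$$\min_{w_1,\ldots,w_K}\ \sum_{k=1}^K\big(J_k(w_k)+R_k(w_k)\big)+h\Big(\sum_{k=1}^KB_kw_k\Big).\tag{1}$$

Agent $k$ holds the variable $w_k\in\mathbb R^{Q_k}$, a smooth convex cost $J_k$, a convex regularizer $R_k$, and a matrix $B_k\in\mathbb R^{E\times Q_k}$. The convex function $h$ is public.

Alghunaim, Lyu, Yan, and Sayed [1] introduced DCPA for this problem. For strongly convex costs, they proved linear convergence in two settings. In the first, $h$ is smooth. In the second, which is their main result, $h$ may be non-smooth, every $R_k$ vanishes, and $B=[B_1\ \cdots\ B_K]$ has full row rank. This work simplifies both proofs.

### A. Related Works

For the primal-dual gradient method without extrapolation, Alghunaim and Sayed [2] obtain a linear rate by squaring the two error recursions and cancelling the cross terms. The same technique is used for proximal consensus problems in [3], and for sharing problems in which every $B_k$ has full row rank in [4]. We use it too. In particular, the identity behind our Lemma 2 comes from [3, Lemma 4] and reappears in [1, Appendix C].

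DCPA combines an augmented Lagrangian term with the extrapolation of Chambolle and Pock [5]. In [1], these produce a long intermediate inequality, four terms of which are estimated separately for each theorem. That analysis occupies displays (34)–(69) of [1]. For equality constraints, extrapolation can be removed by shifting the dual variable [2, Remark 2], but such a shift does not commute with a general proximal map.

The closest later analysis we know is that of Li and Su [6], who study a family of methods containing DCPA. Their result for non-smooth $h$ rests on three lemmas [6, Lemmas 4–6]. For DCPA, it relaxes one step-size bound of [1] and retains the same primal and dual contraction factors; see Table I. Accelerated rates are known for other algorithms [7], [8].

**TABLE I.** Guarantees for DCPA with non-smooth $h$. The symbols are defined in Sections II–IV.

| Reference | Bound on $\mu_w$ | Bound on $\mu_y\sigma^2$ | Bound on $\mu_xs$ | Primal factor | Dual factor |
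|---|---|---|---|---|---|
| [1, Thm. 2] | $\frac1{3\delta}$ | $\frac{\nu(1-s)}2$ | $\frac\lambda2$ | $1-\mu_w\nu(1-3\mu_w\delta)$ | $\frac{1-\lambda/2}\beta$ |
| [6, Thm. 1] | $\frac1{3\delta}$ | $\frac{\nu(1-s)}{2-s}$ | $\min\{s,\frac\lambda2\}$ | $1-\mu_w\nu(1-3\mu_w\delta)$ | $\frac{1-\lambda/2}\beta$ |
| **This work** | $\frac1{\delta+\nu}$ | $\nu(1-s)$ | $\lambda$ | $1-\mu_w\nu$ | $\frac{1-\lambda}\beta$ |

### B. Contribution

- For *non-smooth* $h$, we estimate the extrapolated point first and recover the iterate as a midpoint. We also measure the dual update in a weighted norm that makes its cross term cancel exactly. No remainder terms are left to estimate, and the weight matrix used in [1] appears directly.
- For *smooth* $h$, we reduce the estimates of [1] to two inequalities that are simply added. Here the gain is in organization, together with a larger primal step-size.
- We show that the constant $\nu_h$ in the step-sizes and conclusion of [1, Theorem 1] should be $\nu_h/K$. This correction does not change the class of problems covered.

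No lemma of [1] is assumed. Only textbook facts are cited, and they are stated where needed.

*Notation:* We write $\|x\|_D^2=x^{\mathsf T}Dx$, and $\mathbb 1_K$ for the all-ones vector. Matrix norms are spectral, and inequalities between symmetric matrices are in the semidefinite order. For a convex function $f$, the conjugate is $f^*$, and $\operatorname{prox}_{\mu f}(q)$ is the minimizer of $\mu f+\frac12\|\cdot-q\|^2$. We call $f$ $\delta$-smooth if $\nabla f$ is $\delta$-Lipschitz, and $\nu$-strongly convex if $f-\frac\nu2\|\cdot\|^2$ is convex.

## II. Saddle-Point Formulation

Stack the local variables into a vector $\mathbf w$, and put $\mathcal J(\mathbf w)=\sum_kJ_k(w_k)$ and $\mathcal R(\mathbf w)=\sum_kR_k(w_k)$. Our three assumptions are those of [1].

*Assumption 1 (Costs):* $\mathcal J$ is convex and $\delta$-smooth, while $\mathcal R$ and $h$ are closed, proper, and convex. The minimum in (1) is attained at some $\mathbf w^\star$, and $B(\operatorname{ri}\operatorname{dom}\mathcal R)$ meets $\operatorname{ri}\operatorname{dom}h$.

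Under this assumption, Fenchel duality [9, Corollary 31.3.1] provides $y^\star\in\mathbb R^E$ with

$$-B^{\mathsf T}y^\star-\nabla\mathcal J(\mathbf w^\star)\in\partial\mathcal R(\mathbf w^\star),\qquad B\mathbf w^\star\in\partial h^*(y^\star).\tag{2}$$

In the decentralized formulation, agent $k$ keeps a copy $y_k$ of the dual variable. Stack these copies into $\mathbf y$ and set

$$\mathcal H^*(\mathbf y)=\frac1K\sum_{k=1}^Kh^*(y_k),\qquad\mathcal B_d=\operatorname{blkdiag}\{B_k\}_{k=1}^K,\qquad\sigma=\|\mathcal B_d\|.\tag{3}$$

## III. The Decentralized Algorithm

### A. Combination Matrix

*Assumption 2 (Network):* The graph is fixed and undirected. Its weight matrix $A\in\mathbb R^{K\times K}$ is primitive, symmetric, and doubly stochastic.

Let $\mathcal L$ be the positive semidefinite square root of $\frac12(I-A)\otimes I_E$. Denote the largest eigenvalue of $\mathcal L^2$ by $s$ and its smallest non-zero eigenvalue by $\underline s$. By the Perron–Frobenius theorem, $1$ is a simple eigenvalue of $A$ and the others lie in $(-1,1)$. Hence

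$$\ker\mathcal L=\{\mathbb 1_K\otimes\xi:\xi\in\mathbb R^E\},\qquad0<\underline s\le s<1,\tag{4}$$

and the range of $\mathcal L$ consists of the vectors whose $K$ blocks sum to zero.

### B. The DCPA Recursion

Take $\mu_w,\mu_y,\mu_x>0$, any $\mathbf w_{-1}$ and $\mathbf y_{-1}$, and any $\mathbf x_{-1}$ in the range of $\mathcal L$. The choice in [1] is $\mathbf x_{-1}=0$. For $i\ge0$, DCPA computes

$$\mathbf w_i=\operatorname{prox}_{\mu_w\mathcal R}\big(\mathbf w_{i-1}-\mu_w\nabla\mathcal J(\mathbf w_{i-1})-\mu_w\mathcal B_d^{\mathsf T}\mathbf y_{i-1}\big),\tag{5a}$$

$$\mathbf v_i=(I-\mathcal L^2)\mathbf y_{i-1}+\mu_y\mathcal B_d(2\mathbf w_i-\mathbf w_{i-1})+\mathcal L\mathbf x_{i-1},\tag{5b}$$

$$\mathbf x_i=\mathbf x_{i-1}-\mu_x\mathcal L\mathbf v_i,\tag{5c}$$

$$\mathbf y_i=\operatorname{prox}_{\mu_y\mathcal H^*}(\mathbf v_i).\tag{5d}$$

If the agents store $\mathcal L\mathbf x_i$ in place of $\mathbf x_i$, they need only products with $\mathcal L^2$, which are local.

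*Remark 1 (Idea of the Proof):* When $\mathcal R=0$, the extrapolated point in (5b) is

$$2\mathbf w_i-\mathbf w_{i-1}=\mathbf w_{i-1}-2\mu_w\big(\nabla\mathcal J(\mathbf w_{i-1})+\mathcal B_d^{\mathsf T}\mathbf y_{i-1}\big).\tag{6}$$

So DCPA performs a primal-dual step *without* extrapolation, with step-size $2\mu_w$, and then averages the primal result with $\mathbf w_{i-1}$. The first operation suits the squaring technique of [2], and the second is handled by convexity. This is an instance of the familiar passage from a map $T$ to its reflection $2T-I$ [10, Ch. 4].

## IV. Linear Convergence Results

### A. Auxiliary Results

We need two standard inequalities. First, let $f$ be closed, proper, and $\rho$-strongly convex with $\rho\ge0$. If $p=\operatorname{prox}_{\mu f}(q)$ and $p'=\operatorname{prox}_{\mu f}(q')$, then

$$(1+\mu\rho)\|p-p'\|^2\le(q-q')^{\mathsf T}(p-p').\tag{7}$$

This is the strong monotonicity of $\partial f$, since $q-p\in\mu\partial f(p)$ and $q'-p'\in\mu\partial f(p')$.

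Second, let $\mathcal J$ be $\delta$-smooth and $\nu$-strongly convex with $\nu>0$, so that $\nu\le\delta$. For $e=p-p'$ and $g=\nabla\mathcal J(p)-\nabla\mathcal J(p')$, the gradient step contracts:

$$\|e-\mu g\|\le(1-\mu\nu)\|e\|\qquad\text{for }0<\mu\le\tfrac2{\delta+\nu}.\tag{8}$$

To check this, expand the square, apply $(\delta+\nu)g^{\mathsf T}e\ge\delta\nu\|e\|^2+\|g\|^2$ [11, Theorem 2.1.12], and then use $\|g\|\ge\nu\|e\|$.

*Lemma 1 (Fixed Point):* Under Assumptions 1 and 2, recursion (5) has a fixed point $(\mathbf w^o,\mathbf v^o,\mathbf x^o,\mathbf y^o)$ with $\mathbf w^o=\mathbf w^\star$, $\mathbf y^o=\mathbb 1_K\otimes y^\star$, and $\mathbf x^o$ in the range of $\mathcal L$.

*Proof:* See Appendix A. ■

A tilde denotes the error relative to this point, as in $\widetilde{\mathbf w}_i=\mathbf w_i-\mathbf w^o$. Define

$$c_y=\frac{\mu_w}{\mu_y},\qquad\beta=1-\mu_xs,\qquad M=\sqrt{\mu_w\mu_y}\,\mathcal B_d,\qquad P=I-\mathcal L^2.$$

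All estimates concern a single iteration, so we fix $i\ge0$ and abbreviate

$$\begin{gathered}w=\widetilde{\mathbf w}_{i-1},\qquad w^+=\widetilde{\mathbf w}_i,\qquad\bar w=2w^+-w,\qquad g=\nabla\mathcal J(\mathbf w_{i-1})-\nabla\mathcal J(\mathbf w^o),\\(x,\,y,\,x^+,\,y^+,\,v)=\sqrt{c_y}\,(\widetilde{\mathbf x}_{i-1},\,\widetilde{\mathbf y}_{i-1},\,\widetilde{\mathbf x}_i,\,\widetilde{\mathbf y}_i,\,\widetilde{\mathbf v}_i).\end{gathered}$$

With this scaling, $\mu_w\mathcal B_d^{\mathsf T}\widetilde{\mathbf y}_{i-1}=M^{\mathsf T}y$, and (5b)–(5c) give

$$v=u+\mathcal Lx,\qquad x^+=x-\mu_x\mathcal Lv,\qquad\text{where }u\triangleq Py+M\bar w.\tag{9}$$

*Lemma 2 (Network Step):* Under Assumptions 1 and 2, if $\mathcal H^*$ is $\rho$-strongly convex with $\rho\ge0$, and $\beta>0$, then

$$(1+\mu_y\rho)^2\beta\|y^+\|^2+\frac1{\mu_x}\|x^+\|^2\le\|u\|^2+\frac{1-\mu_x\underline s}{\mu_x}\|x\|^2.\tag{10}$$

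*Proof:* See Appendix B. ■

### B. Linear Convergence of DCPA

*Assumption 3:* $\mathcal J$ is $\nu$-strongly convex with $\nu>0$, and one of the following holds.

- I: $h$ is $\frac1{\nu_h}$-smooth for some $\nu_h>0$.
- II: $\mathcal R=0$ and the rows of $B$ are linearly independent.

In case I, $h^*$ is $\nu_h$-strongly convex [10, Theorem 18.15]. By (3), $\mathcal H^*$ is then $(\nu_h/K)$-strongly convex.

*Theorem 1 (Smooth Coupling):* Under Assumptions 1, 2, and 3-I, put $\rho=\nu_h/K$ and suppose that

$$\mu_w\le\frac1{\frac{\delta+\nu}2+(2\mu_y+\frac1\rho)\sigma^2},\qquad3\mu_y\sigma^2\le\nu,\qquad\mu_xs<\frac{\mu_y\rho}{1+\mu_y\rho}.\tag{11}$$

Then $\beta>0$ and $V_i\le\gamma V_{i-1}$ for all $i\ge0$, where

$$\begin{aligned}V_i&=\|\widetilde{\mathbf w}_i\|^2+c_y(1+\mu_y\rho)^2\beta\|\widetilde{\mathbf y}_i\|^2+\tfrac{c_y}{\mu_x}\|\widetilde{\mathbf x}_i\|^2,\\\gamma&=\max\Big\{1-\mu_w\nu,\ \frac1{(1+\mu_y\rho)\beta},\ 1-\mu_x\underline s\Big\}<1.\end{aligned}\tag{12}$$

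*Proof:* See Appendix C-A. ■

The statement in [1, Theorem 1] has $2\delta-\nu$ in place of $\frac{\delta+\nu}2$, which is a more restrictive condition. It also has $\nu_h$ in place of $\rho$. Its proof treats $\nu_h$ as the strong convexity constant of $\mathcal H^*$ [1, (43)], and under that reading it is contained in Theorem 1. Section V shows that the literal reading is false.

We now turn to the main result.

*Theorem 2 (Non-Smooth Coupling):* Under Assumptions 1, 2, and 3-II, the number

$$\lambda=\lambda_{\min}\big(\mathcal L^2+2\mu_w\mu_y\mathcal B_d\mathcal B_d^{\mathsf T}\big)$$

is positive. Suppose that

$$\mu_w\le\frac1{\delta+\nu},\qquad\mu_y\sigma^2<\nu(1-s),\qquad\mu_xs<\lambda,\tag{13}$$

and let $C_w=I-\frac{2\mu_w\mu_y}{1-s}\mathcal B_d^{\mathsf T}\mathcal B_d$. Then $C_w>0$, $\beta>0$, and $V_i\le\gamma V_{i-1}$ for all $i\ge0$, where

$$\begin{aligned}V_i&=\|\widetilde{\mathbf w}_i\|_{C_w}^2+c_y\beta\|\widetilde{\mathbf y}_i\|^2+\tfrac{c_y}{\mu_x}\|\widetilde{\mathbf x}_i\|^2,\\\gamma&=\max\Big\{1-\mu_w\nu,\ \frac{1-\lambda}\beta,\ 1-\mu_x\underline s\Big\}<1.\end{aligned}\tag{14}$$

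*Proof:* See Appendix C-B. ■

Theorem 2 implies [1, Theorem 2] exactly as published. The function $V_i$ and the third entry of $\gamma$ are the same. As Table I shows, every step-size admitted there satisfies (13), and the other two entries of $\gamma$ are smaller here.

*Remark 2 (Reference Point):* Under either theorem, start (5) at any fixed point whose $\mathbf x$-component lies in the range of $\mathcal L$. Then $V_i$ is constant, so it is zero. Such a fixed point is therefore unique, and our errors coincide with those of [1].

## V. A Numerical Example

The following exact computation shows why Theorem 1 uses $\nu_h/K$. Let $K=6$, $E=Q_k=1$, $B_k=1$, and $J_k(t)=h(t)=t^2/2$. Let $R_k$ be the indicator function of $\{0\}$, and take $A=\frac16\mathbb 1_6\mathbb 1_6^{\mathsf T}$. Then $\delta=\nu=\nu_h=\sigma=1$, $s=\underline s=\frac12$, and the fixed point is the origin.

Choose $\mu_w=\mu_y=\mu_x=\frac14$. These values are below the respective bounds $\frac25,\frac13,\frac25$ in [1, (23)]. The rate stated in [1, (24b)] is

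$$\max\Big\{\frac34,\frac{32}{35},\frac78\Big\}=\frac{32}{35}.$$

Starting from $\mathbf w_{-1}=\mathbf x_{-1}=0$ and $\mathbf y_{-1}=\mathbb 1_6$, recursion (5) gives $\mathbf w_i=\mathbf x_i=0$ and $\mathbf y_i=\frac{24}{25}\mathbf y_{i-1}$. Hence

$$\frac{V_i}{V_{i-1}}=\frac{576}{625}>\frac{32}{35}.$$

This issue does not affect the non-smooth case.

## VI. Conclusion

Both convergence theorems for DCPA follow by adding one primal inequality, one dual inequality, and the bound for the network step. In the non-smooth case, treating the extrapolation as a doubled gradient step makes the cross terms cancel. This shortens the proof and relaxes all three step-size conditions.

## Appendix A: Proof of Lemma 1

We use the construction of [1], [4]. Put $\mathbf v^o=\mathbf y^o+\mathbb 1_K\otimes\frac{\mu_y}KB\mathbf w^\star$. The blocks of $\mathbf v^o-\mathbf y^o-\mu_y\mathcal B_d\mathbf w^\star$ sum to zero, so this vector equals $\mathcal L\mathbf x^o$ for some $\mathbf x^o$ in the range of $\mathcal L$.

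Since $\mathcal L\mathbf y^o=\mathcal L\mathbf v^o=0$, the point satisfies (5b) and (5c). Since $\mathcal B_d^{\mathsf T}\mathbf y^o=B^{\mathsf T}y^\star$, the first inclusion in (2) gives (5a). The second gives $\mathbf v^o-\mathbf y^o\in\mu_y\partial\mathcal H^*(\mathbf y^o)$, which is (5d). ■

## Appendix B: Proof of Lemma 2

By (5c) and the initialization, $x$ lies in the range of $\mathcal L$, so $\|\mathcal Lx\|^2\ge\underline s\|x\|^2$. Square $u=v-\mathcal Lx$ and $x^+=x-\mu_x\mathcal Lv$. The cross terms cancel in

$$\|u\|^2-\frac1{\mu_x}\|x^+\|^2=\|v\|_{I-\mu_x\mathcal L^2}^2-\frac1{\mu_x}\|x\|_{I-\mu_x\mathcal L^2}^2\ge\beta\|v\|^2-\frac{1-\mu_x\underline s}{\mu_x}\|x\|^2.$$

Finally, (5d), (7), and the Cauchy–Schwarz inequality give $\|v\|\ge(1+\mu_y\rho)\|y^+\|$. ■

## Appendix C: Proofs of Theorems 1 and 2

Throughout, let $a=\mu_w\nu$.

### A. Proof of Theorem 1

Put $d=w^+-w$, $\eta=\mu_y\rho$, and $t=\mu_w(\delta+\nu)/2\ge a$. Conditions (11) read

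$$\big(2+\tfrac1\eta\big)\|M\|^2\le1-t,\qquad3\|M\|^2\le a,\qquad(1+\eta)\beta>1.\tag{15}$$

The last one gives $\beta>0$ and $\gamma<1$.

*Primal step.* Inequality (8) with $\mu=2/(\delta+\nu)$, multiplied by $t$, says that $\|tw-\mu_wg\|\le(t-a)\|w\|$. Applying (7) to (5a), with strong convexity constant zero, we obtain

$$\begin{aligned}2\|w^+\|^2+2y^{\mathsf T}Mw^+&\le2(w-\mu_wg)^{\mathsf T}w^+\\&\le2(1-t)w^{\mathsf T}w^++2(t-a)\|w\|\|w^+\|\\&\le(1-a)\big(\|w\|^2+\|w^+\|^2\big)-(1-t)\|d\|^2.\end{aligned}\tag{16}$$

*Dual step.* Expand $u=Py+M(w^++d)$ and apply Young's inequality:

$$\begin{aligned}\|u\|^2-2y^{\mathsf T}Mw^+&=\|Py\|^2+2(Py)^{\mathsf T}Md-2(\mathcal L^2y)^{\mathsf T}Mw^++\|Mw^++Md\|^2\\&\le(1+\eta)\|Py\|^2+\|\mathcal L^2y\|^2+3\|Mw^+\|^2+\big(2+\tfrac1\eta\big)\|Md\|^2\\&\le(1+\eta)\|y\|^2+a\|w^+\|^2+(1-t)\|d\|^2.\end{aligned}\tag{17}$$

The last line uses (15) and $P^2+\mathcal L^4\le P+\mathcal L^2=I$.

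Adding (10), (16), and (17) gives

$$V_i\le(1-a)\|w\|^2+(1+\eta)\|y\|^2+\frac{1-\mu_x\underline s}{\mu_x}\|x\|^2\le\gamma V_{i-1}.\qquad\blacksquare$$

### B. Proof of Theorem 2

*Constants.* If $\|\mathcal Lq\|^2+2\|M^{\mathsf T}q\|^2=0$, then $q=\mathbb 1_K\otimes\xi$ with $B^{\mathsf T}\xi=0$, so $q=0$. Thus $\lambda>0$, as also observed in [1]. Conditions (13) give $2a\le1$ and $\|M\|^2<a(1-s)$, whence

$$C_w=I-\tfrac2{1-s}M^{\mathsf T}M>(1-2a)I\ge0.\tag{18}$$

Taking $q$ to be a unit vector in $\ker\mathcal L$ shows that $\lambda\le2\|M\|^2<1$. Therefore $\beta>1-\lambda>0$ and $\gamma<1$.

*Primal step.* By (6), $\bar w+2M^{\mathsf T}y=w-2\mu_wg$. Square both sides, halve, and use (8) with $\mu=2\mu_w$, followed by (18):

$$\tfrac12\|\bar w\|^2+2y^{\mathsf T}M\bar w+2\|M^{\mathsf T}y\|^2\le\tfrac12(1-2a)^2\|w\|^2\le\big(\tfrac12-a\big)\|w\|_{C_w}^2.\tag{19}$$

*Dual step.* Since $I\le P^{-1}\le\frac1{1-s}I$,

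$$\|u\|^2\le\|Py+M\bar w\|_{P^{-1}}^2\le\|y\|_P^2+2y^{\mathsf T}M\bar w+\tfrac1{1-s}\|M\bar w\|^2.\tag{20}$$

Add (19) and (20). The cross terms cancel, and $P-2MM^{\mathsf T}\le(1-\lambda)I$, so

$$\tfrac12\|\bar w\|_{C_w}^2+\|u\|^2\le\big(\tfrac12-a\big)\|w\|_{C_w}^2+(1-\lambda)\|y\|^2.\tag{21}$$

*Midpoint.* Since $w^+=\frac12(w+\bar w)$ and $C_w>0$, convexity gives

$$\|w^+\|_{C_w}^2\le\tfrac12\|w\|_{C_w}^2+\tfrac12\|\bar w\|_{C_w}^2.\tag{22}$$

Adding (21), (22), and (10) with $\rho=0$ gives

$$V_i\le(1-a)\|w\|_{C_w}^2+(1-\lambda)\|y\|^2+\frac{1-\mu_x\underline s}{\mu_x}\|x\|^2\le\gamma V_{i-1}.\qquad\blacksquare$$
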